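# Sharp degree bounds for polynomial scalarizations with variable ordering structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eichfelder and Gerlach characterized nondominated and minimal elements $\bar y$ of nonconvex sets by the functional $y\mapsto \ell(y)(y-\bar y)$, where $\ell$ is an arbitrary map with values in the duals of the ordering cones. We determine the degree needed if $\ell$ is to be a polynomial, for closed pointed cones in $\mathbb R^m$ and sets in the unit ball around $\bar y$. For a uniformly properly optimal element and a continuous ordering map, degree $O(\sqrt{\log(1/\varepsilon)})$ suffices outside the $\varepsilon$-ball around $\bar y$. This order is attained for the natural ordering cone, by a set for which no real analytic $\ell$ works up to $\bar y$. For elements which are optimal with a small margin $\varepsilon$, the worst-case degree has order $\log(1/\varepsilon)$ for a fixed solid polyhedral cone. For $m\ge3$ it has order $m/\sqrt\varepsilon$ for minimal elements and arbitrary cones, and order $m/\varepsilon$ for nondominated elements and $1$-Lipschitz ordering maps with uniformly pointed values. The last lower bound holds even for ordering maps which define a partial order.

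**Key Words:** vector optimization, variable ordering structure, proper efficiency, scalarization, polynomial degree

**Mathematics subject classifications:** 90C29, 90C26, 41A10, 41A20

## 1 Introduction

A variable ordering structure assigns a convex cone $\mathcal D(y)$ to every element $y$ of the objective space [20, 4]. It leads to two optimality notions. An element $\bar y$ of a set $A$ is nondominated if $\bar y-y\notin\mathcal D(y)$ for all $y\in A\setminus\{\bar y\}$, and it is minimal if $\bar y-y\notin\mathcal D(\bar y)$ for all these $y$. For nonconvex sets neither notion can be characterized by linear functionals. Nonlinear scalarizations have been obtained from Bishop-Phelps cones [6] and from augmented dual cones [7].

Eichfelder and Gerlach [5] proposed the functional
$$\varphi_{\bar y}(y)=\ell(y)(y-\bar y),$$
where $\ell$ takes its values in the dual cones. For closed cones they showed that $\bar y$ is properly nondominated in the sense of Henig [9] exactly when there is a map $\ell$ with strictly positive values for which $\varphi_{\bar y}>0$ on $A\setminus\{\bar y\}$. They proved related results for weakly nondominated and for minimal elements. Their map $\ell$ is obtained from a separate separation argument at each point of $A$, so it has no finite description in general. On the other hand, constant maps suffice for properly minimal elements of convex sets [5, Lemma 4.9], and a linear $\ell$ is considered in [5, Example 4.1].

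This suggests asking whether $\ell$ can be chosen to be a polynomial, and of which degree. For a fixed degree and a finite set $A$, the search for $\ell$ is a convex feasibility problem in the coefficients, so the degree measures the size of the certificate.

We answer this question in $\mathbb R^m$, for closed pointed cones and sets in the unit ball around $\bar y$. A polynomial $\ell$ need not exist, even for a properly efficient element and the cone $\mathbb R^2_+$. It exists for continuous $\mathcal D$ if $\bar y$ is optimal with a margin $\varepsilon$, or if $\bar y$ is uniformly properly optimal and the points within distance $\varepsilon$ of $\bar y$ are left out. These notions are defined in Section 2. Table 1 lists the worst-case degrees, each with matching upper and lower bounds.

| Element | Ordering | Order of the degree | Theorems |
|---|---|---|---|
| uniformly properly optimal, $\varepsilon$-ball removed | continuous | $\sqrt{\log(1/\varepsilon)}$ | 3.1, 3.2 |
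| minimal with margin $\varepsilon$ | fixed solid polyhedral cone | $\log(1/\varepsilon)$ | 4.4 |
| minimal with margin $\varepsilon$, $m\ge3$ | arbitrary | $m/\sqrt\varepsilon$ | 4.3 |
| nondominated with margin $\varepsilon$, $m\geq3$ | $1$-Lipschitz, uniformly pointed | $m/\varepsilon$ | 4.1, 4.2 |

*Table 1: Worst-case degree of $\ell$ for small $\varepsilon$. In the first two rows the constants depend on the ordering, and in the first row also on the properness constant. The lower bound in the first row is attained for $\mathbb R^m_+$. In the last two rows the constants are absolute (with $\kappa=1/6$ in Theorem 4.1), and the extremal orderings depend on $\varepsilon$.*

Thus a fixed bound on the trade-offs lowers the degree even for the natural ordering cone. Moreover, nondominated elements are quadratically harder to certify than minimal elements in terms of $1/\varepsilon$.

To our knowledge the degree of $\ell$ has not been studied before. The closest work concerns polynomials with prescribed signs. Minsky and Papert [14] showed that intersections of two half-spaces cannot be represented in bounded degree. Beigel, Reingold and Spielman [3] obtained a logarithmic upper bound from Newman's rational approximation [15], and Sherstov [18] proved the matching lower bound. The second row of Table 1 is the analogue of these results for $\ell$. Its upper bound adapts [3], while its lower bound needs a different proof, because nothing is prescribed on the negative cone.

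Klivans and Servedio [11] represent intersections of $N$ half-spaces with margin $\varepsilon$ in degree $O(\varepsilon^{-1/2}\log N)$. For a general cone in $\mathbb R^m$ this gives $O(m\varepsilon^{-1/2}\log(1/\varepsilon))$, and Theorem 4.3 removes the logarithm. Homogeneous polynomial approximation of norms is treated in [2, 13], and polynomial separation of semialgebraic sets in [1, 12]. Parity obstructions of the kind used in Theorem 3.2 are classical in the latter subject. We have not found the rate in the first row of Table 1 in any of these settings.

Section 2 contains the definitions and three lemmas on polynomials. Section 3 treats properly optimal elements, and Section 4 treats nondominated and minimal elements with a margin.

## 2 Preliminaries

Let $Y=\mathbb R^m$, $m\ge2$, be the Euclidean space, identified with its dual. We write $B$ for its closed unit ball, $S$ for its unit sphere and $e_1,\dots,e_m$ for the unit vectors. All ordering cones are closed, convex, pointed and nontrivial. For such a cone $K$, let $K^*$ be the dual cone and let $K^\#=\operatorname{int}K^*\neq\emptyset$ be the set of strictly positive functionals. We put
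$$h_K(y):=\operatorname{dist}(-y,K)=\max_{a\in K^*\cap B}a^\top y,\qquad \mu_K(a):=\min_{v\in K\cap S}a^\top v .$$
Both functions are positively homogeneous and $1$-Lipschitz, and $\mu_K$ is concave. We have $a\in K^*$ if and only if $\mu_K(a)\ge0$, and $a\in K^\#$ if and only if $\mu_K(a)>0$. Perturbing a maximizer in the formula for $h_K$ gives
$$h_K(y)>0\ \Longrightarrow\ a^\top y>0\ \text{ for some } a\in K^\#. \tag{1}$$

Let $\Delta(K,K')$ be the Hausdorff distance between $K\cap S$ and $K'\cap S$. Then
$$|h_K(y)-h_{K'}(y)|\le\|y\|\,\Delta(K,K'),\qquad |\mu_K(a)-\mu_{K'}(a)|\le\|a\|\,\Delta(K,K'). \tag{2}$$
Continuity of an ordering map $\mathcal D$ refers to $\Delta$. We abbreviate $h(y):=h_{\mathcal D(y)}(y)$ and $\mu_y:=\mu_{\mathcal D(y)}$.

After a translation and a scaling we assume throughout that $\bar y=0\in A\subseteq B$. Then $0$ is nondominated if and only if $h>0$ on $A\setminus\{0\}$.

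**Definition 2.1.** *Let $\varepsilon,\delta>0$.*

*(a) The element $0$ is* nondominated with margin $\varepsilon$ *if $h(y)\ge\varepsilon$ for all $y\in A\setminus\{0\}$.*

*(b) It is* uniformly properly nondominated *with constant $\delta$ if $h(y)\ge\delta\|y\|$ for all $y\in A$.*

*(c) It is* minimal with margin $\varepsilon$, *or* uniformly properly minimal, *if (a), or (b), holds for the constant ordering map with value $\mathcal D(0)$.*

Every nondominated or minimal element of a finite set has a positive margin. By (1) and [5, Theorem 4.4(i)], the elements in (a) and (b) are properly nondominated in the sense of Henig.

Uniform proper minimality is the same as proper minimality in the sense of Henig. With $K=\mathcal D(0)$, the latter means that there is a convex cone $K'$ with $K\setminus\{0\}\subseteq\operatorname{int}K'$ and $A\cap(-K')\subseteq\{0\}$, see [5, Lemma 3.4]. If $K'$ exists, then $K\cap S$ has positive distance from its complement, which gives a constant $\delta$. Conversely, (1) and compactness yield $K'$ as an intersection of finitely many half-spaces.

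**Definition 2.2.** *Let $F\subseteq B\setminus\{0\}$. A map $\ell\colon Y\to Y$ is a* multiplier *on $F$ if*
$$\ell(y)\in\mathcal D(y)^\#\quad\text{and}\quad \ell(y)^\top y>0\qquad\text{for all }y\in F.$$
*It is a* weak multiplier *on $F$ if $\ell(y)\in\mathcal D(y)^*\setminus\{0\}$ and $\ell(y)^\top y\ge0$ for all $y\in F$.*

For $F=A\setminus\{0\}$, the conditions in [5, Lemma 4.2(i)–(iii), Theorem 4.4(i),(ii),(iv),(v)] lie between these two notions. The same holds for [5, Lemma 4.7, Theorem 4.10] with the constant map $\mathcal D(0)$. We prove upper bounds for multipliers and lower bounds for weak multipliers, so the bounds apply to all these conditions. Both notions are preserved if $\ell$ is multiplied by a function which is positive on $F$. In particular, positive denominators can be cleared.

The first lemma uses the comparison device of Wiman-Valiron theory [8].

**Lemma 2.3.** *Let $\alpha_j\ge0$, $j\in\{0,\dots,d\}^p$, not all be zero, and let $\xi^0\in\mathbb R^p$ and $\tau>0$. Then there is an index $k$ with $\alpha_k>0$ such that, for $\xi:=\xi^0+2\tau k$,*
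$$\alpha_j e^{j^\top\xi}\le e^{-\tau\|j-k\|^2}\,\alpha_k e^{k^\top\xi}\qquad\text{for all }j.$$

*Proof.* Let $k$ maximize $\alpha_j\exp(j^\top\xi^0+\tau\|j\|^2)$. Multiply the resulting inequality between $j$ and $k$ by $\exp(2\tau j^\top k-\tau\|j\|^2)$. $\square$

We use the following facts on the Chebyshev polynomials $T_n$, see [17]. On $[-1,1]$ we have $|T_n|\le1$ and $|T_n'|\le n^2$. All Taylor coefficients at $1$ are nonnegative, with $T_n(1)=1$, $T_n'(1)=n^2$ and $T_n''(1)=n^2(n^2-1)/3$. A polynomial of degree at most $k$ which is bounded by $1$ on $[-1,1]$ is bounded by $(2|t|)^k$ for $|t|\ge1$.

The weight in the next lemma is a Jackson kernel. Similar weights are used for polynomial minimization in [19].

**Lemma 2.4.** *For $0<\varepsilon\le1$ there is a polynomial $w$ of degree at most $7(m+2)/\sqrt\varepsilon$, with $w\ge0$ on $[-1,0]$ and $w>0$ on $[0,\infty)$, such that*
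$$\int_{t_1}^{\varepsilon}t\,w(t)\,(\varepsilon-t)^{\nu-1}\,dt>0\qquad\text{for all }t_1\in[-1,\varepsilon),\ \nu\in[1,m].$$

*Proof.* Put $n:=\lceil7/\sqrt\varepsilon\rceil$,
$$f(t):=\frac{T_n(1+2t)-1}{2n^2t},\qquad w:=f^{m+2}.$$
The polynomial $f$ has degree $n-1$. For $t\ge0$ we have $f(t)\ge1+(n^2-1)t/3$, so $f\ge8$ on $[\varepsilon/2,\infty)$. For $0<x\le1/\varepsilon$ we have
$$0\le f(-\varepsilon x)\le\min\{1,1/x\}\le 2/(1+x).$$
The assertion is clear for $t_1\ge0$, and among negative $t_1$ the worst case is $t_1=-1$. Substitute $t=\pm\varepsilon x$ and divide by $\varepsilon^{\nu+1}$. The positive part of the integral is at least
$$\tfrac12\,8^{m+2}\int_{1/2}^1(1-x)^{\nu-1}dx\ge 2^{2m+5}/m .$$
The negative part is at most $2^{m+2}\int_0^\infty x(1+x)^{-3}dx=2^{m+1}$, which is smaller. $\square$

The last lemma is a standard dimension count.

**Lemma 2.5.** *Let $p\ge1$ and $0<\gamma\le1$. There are a finite set $X$ in the unit ball of $\mathbb R^p$, with mutual distances at least $\gamma$, and signs $\sigma\colon X\to\{-1,1\}$ such that every polynomial $f$ with $\sigma f>0$ on $X$ has degree at least $p\,(1/(3\gamma)-1)$.*

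*Proof.* A maximal $\gamma$-separated set $X$ has at least $\gamma^{-p}$ points. We may assume that the stated bound is positive. Let $n$ be the largest integer strictly below it. The polynomials of degree at most $n$ form a space of dimension
$$\binom{n+p}{p}\le\Big(\frac{3(n+p)}{p}\Big)^p<\gamma^{-p}.$$
Hence there is a nonzero $\lambda\colon X\to\mathbb R$ with $\sum_{x}\lambda(x)f(x)=0$ for all of them. Choose $\sigma$ with $\sigma\lambda\ge0$. If $\sigma f>0$ on $X$, this sum is positive, so $f$ has degree greater than $n$. $\square$

## 3 Proper optimality

Let $A_\varepsilon:=\{y\in A\mid\|y\|\ge\varepsilon\}$. We state the results for nondominated elements. The case of a constant ordering map covers the properly minimal elements in the sense of Henig.

**Theorem 3.1.** *Let $\mathcal D$ be continuous on $B$ and let $0<\delta<1$. There is a constant $C=C(\mathcal D,\delta)$ such that for every $\varepsilon\in(0,1/2]$ the set*
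$$\{y\in B\mid \|y\|\ge\varepsilon,\ h(y)\ge\delta\|y\|\}$$
*has a polynomial multiplier of degree at most $C\sqrt{\log(1/\varepsilon)}$. This is a multiplier on $A_\varepsilon$ whenever $0$ is uniformly properly nondominated in $A$ with constant $\delta$.*

*Proof.* Put $K:=\mathcal D(0)$ and $\Omega:=\{u\in S\mid h_K(u)\ge\delta/2\}$. For $y\neq0$ we write $u=y/\|y\|$. We construct a multiplier of degree $O(n)$ for the points with $\|y\|\ge e^{-n^2}$.

*Step 1: an even map on the sphere.* We claim that there is a continuous even map $E_0\colon S\to K^\#$ with $E_0(u)^\top u\ge0$ on $\Omega$. These conditions are convex. By an even partition of unity it suffices to find such a map near each pair $\pm u_0\in S$.

If neither point lies in $K$, the line $\mathbb Ru_0$ misses the compact set $\operatorname{conv}(K\cap S)$. So there is $a\in K^\#$ with $a^\top u_0=0$, and we take $u\mapsto a-(a^\top u)u$. If, say, $u_0\in K$, we take any constant $a\in K^\#$. Then $a^\top u>0$ near $u_0$, and a neighborhood of $-u_0$ misses $\Omega$. This proves the claim.

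Scale $E_0$ so that $\|E_0\|\le1/2$, and put $\eta:=\frac1{10}\min_S\mu_K(E_0)\in(0,1/20]$. Fix an even polynomial map $E_1$ with $\|E_1-E_0\|\le\eta$ on $S$. The odd polynomial $\zeta(u):=E_1(u)^\top u$ satisfies $|\zeta|\le1$ on $S$ and $\zeta\ge-\eta$ on $\Omega$.

Let $n\ge\max\{3,\log(1/\eta)\}$ be an integer, let $N:=\lceil n/\eta^4\rceil$, and put
$$q(t):=\sum_{0\le j\le2\eta^2N}\binom Nj t^j(1-t)^{N-j}.$$
By Hoeffding's inequality [10], a binomial variable with parameters $N,t$ deviates from $Nt$ by at least $Ns$ in a given direction with probability at most $e^{-2Ns^2}$. Hence $0\le q\le1$ on $[0,1]$, $q\ge1-e^{-n}$ on $[0,\eta^2]$, and $q\le e^{-n}$ on $[4\eta^2,1]$. The polynomial map
$$E(u):=E_1(u)-q(\zeta(u)^2)\,\zeta(u)\,u$$
is even and has degree $O(n)$. Since $|q(\zeta^2)\zeta|\le2\eta$ and $E(u)^\top u=(1-q(\zeta^2))\zeta$ on $S$, we obtain
$$\|E-E_0\|\le3\eta\ \text{ on }S,\qquad E(u)^\top u\ge-\eta e^{-n}\ \text{ on }\Omega. \tag{3}$$

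*Step 2: a radial correction.* With $s_j:=e^{-jn}$ define
$$r(y):=\sum_{j=0}^n\frac{s_j}{s_j^2+\|y\|^2},\qquad R(y):=E(u)+\eta\,r(y)\,y .$$
The $j$-th term of $\|y\|r(y)$ lies between $\frac12e^{-|x_j|}$ and $e^{-|x_j|}$, where $x_j=\log(\|y\|/s_j)$. The numbers $x_j$ have spacing $n$. Therefore
$$\tfrac12\max\{\|y\|,e^{-n/2}\}\le\|y\|r(y)\le4\qquad\text{for }e^{-n^2}\le\|y\|\le1 .$$
As $n\ge3$, this gives $e^{-n}\le\|y\|r(y)/2$. For these $y$ it follows from (3) that $\|R(y)-E_0(u)\|\le7\eta$, and hence
$$\|R(y)\|\le1,\qquad \mu_K(R(y))\ge3\eta,\qquad R(y)^\top u\ge\eta\|y\|/4\ \text{ if }u\in\Omega. \tag{4}$$

*Step 3: the points far from $0$.* Let $F:=\{y\in B\mid h(y)\ge\delta\|y\|\}$, a compact set. Choose $\rho\in(0,1)$ with $\Delta(\mathcal D(y),K)\le\min\{\eta,\delta/2\}$ for $\|y\|\le\rho$.

By (1), (2) and a partition of unity there is a continuous multiplier on $\{y\in F\mid\|y\|\ge\rho/2\}$. Multiply it by a large multiple of $\|y\|-\rho/2$ and extend it by zero. This gives a continuous map $P_0$ on $F$ such that
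$$\|y\|^2\mu_y(P_0(y))\quad\text{and}\quad\|y\|^2P_0(y)^\top u$$
are nonnegative on $F\setminus\{0\}$ and at least $2$ where $\|y\|\ge\rho$. Fix a polynomial map $P$ with $\|P-P_0\|\le\eta/8$ on $F$, and put
$$\tilde\ell(y):=R(y)+\|y\|^2P(y).$$

Let $y\in F$ with $\|y\|\ge e^{-n^2}$. If $\|y\|\le\rho$, then (2) and (4) give $u\in\Omega$ and $\mu_y(R(y))\ge2\eta$. Since $\mu_y$ is superadditive,
$$\mu_y(\tilde\ell(y))\ge2\eta-\eta/8>0,\qquad\tilde\ell(y)^\top u\ge\eta\|y\|/4-\eta\|y\|^2/8>0 .$$
If $\|y\|\ge\rho$, both quantities are at least $2-1-\eta/8>0$. So $\tilde\ell$ is a multiplier on these points.

All monomials of $E$ have even degree. Hence multiplication by $\|y\|^{\deg E}\prod_j(s_j^2+\|y\|^2)$ turns $\tilde\ell$ into a polynomial. Its degree is $O(n)$, because $\eta$, $E_1$ and $P$ do not depend on $n$. Take the least admissible $n$ with $n^2\ge\log(1/\varepsilon)$. $\square$

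This rate cannot be improved as soon as $A$ contains, near $0$, a solid double cone and a solid cone of directions interior to the ordering cones.

**Theorem 3.2.** *Let $u_0,v_0\in S$ and $0<\gamma\le1/2$. Put $U:=\{u_0\}+\gamma B$, $V:=\{v_0\}+\gamma B$ and $W:=U\cup(-U)\cup V$. Suppose that*
$$sx\in A\quad\text{and}\quad\{v_0\}+2\gamma B\subseteq\mathcal D(sx)\qquad\text{for all }x\in W,\ 0<s\le\gamma .$$

*(i) If $0<\varepsilon<\gamma/2$, the degree $d$ of every polynomial weak multiplier on $A_\varepsilon$ satisfies*
$$(2d+3)^2\ \ge\ \frac{\log(\gamma/(2\varepsilon))}{\log(6/\gamma)} .$$

*(ii) No weak multiplier on $A\setminus\{0\}$ is real analytic at $0$.*

*Proof.* Put $\Gamma:=6/\gamma$. The Chebyshev growth bound, applied on lines through $u_0$ or $v_0$, shows that every scalar or vector polynomial $H$ of degree at most $k$ satisfies
$$\max_{2B}\|H\|\le\Gamma^k\max_U\|H\|,\qquad\max_{2B}\|H\|\le\Gamma^k\max_V\|H\|. \tag{5}$$

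Write $\ell=\sum_j\ell_j$ with $\ell_j$ homogeneous of degree $j$, and let $\alpha_j:=\max_{2B}\|\ell_j\|$. Suppose that $\alpha_k>0$ and that $\ell$ is a weak multiplier on $sW$ for some $s\in(0,\gamma]$. In the analytic case let $s$ be so small that $\sum_j\alpha_js^j$ converges and the series represents $\ell$ on $2sB$. We claim that
$$\theta:=\sum_{j\ne k}\frac{\alpha_js^j}{\alpha_ks^k}\ \ge\ \Gamma^{-2k-2}. \tag{6}$$

Let $H:=\ell_k/\alpha_k$. For $x\in W$, the vector $a:=\ell(sx)/(\alpha_ks^k)$ satisfies $\|a-H(x)\|\le\theta$ and $a^\top x\ge0$. It also satisfies $a^\top v\ge\gamma\|a\|$ for $v\in V$, since $\{v\}+\gamma B\subseteq\mathcal D(sx)$. As $W\subseteq\frac32B$, we get
$$H(x)^\top x\ge-2\theta,\qquad H(x)^\top v\ge\gamma\|H(x)\|-2\theta\qquad(x\in W,\ v\in V). \tag{7}$$

If $k$ is odd, add the second inequality for $x$ and $-x$. This gives $\|H\|\le2\theta/\gamma\le\Gamma\theta$ on $U$, so $1\le\Gamma^{k+1}\theta$ by (5).

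If $k$ is even, then $H(x)^\top x$ is odd, and the first inequality gives $|H(x)^\top x|\le2\theta$ on $U$. By (5) we have $|H(x)^\top x|\le2\Gamma^{k+1}\theta$ on $V$. The second inequality with $v=x$ now gives $\|H\|\le\Gamma^{k+2}\theta$ on $V$. By (5) again, $1\le\Gamma^{2k+2}\theta$. This proves (6).

(i) Apply Lemma 2.3 with $p=1$, $\xi^0=\log(2\varepsilon)$ and $\tau=\log(\gamma/(2\varepsilon))/(2d+2)$. Then $s:=e^\xi\in[2\varepsilon,\gamma]$, so $sW\subseteq A_\varepsilon$. Moreover $\theta\le2/(e^\tau-1)$. By (6),
$$e^\tau\le1+2\Gamma^{2d+2}\le\Gamma^{2d+3},$$
and the assertion follows.

(ii) A weak multiplier does not vanish on $sW$, so there is a least $k$ with $\alpha_k>0$. For this $k$ we have $\theta\to0$ as $s\to0$, which contradicts (6). $\square$

**Example 3.3.** Let $\mathcal D\equiv\mathbb R^m_+$ and
$$A:=\Big\{y\in B\ \Big|\ \max_i y_i+\sum_jy_j\ge0\Big\}.$$
The cone $K':=\{0\}\cup\{v\mid v_i+\sum_jv_j>0\text{ for all }i\}$ shows that $0$ is properly efficient in the sense of Henig. The hypothesis of Theorem 3.2 holds with $u_0=(e_1-e_2)/\sqrt2$, $v_0=(1,\dots,1)/\sqrt m$ and small $\gamma$.

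Hence the least degree of a multiplier on $A_\varepsilon$ has exact order $\sqrt{\log(1/\varepsilon)}$. Equivalently, multipliers of degree $d$ can reach distance $\exp(-\Theta(d^2))$ from $0$ and no closer. The map $\ell$ in [5, Theorems 4.4(ii) and 4.10] cannot be chosen real analytic here, although for $m=2$ there is a multiplier taking only the two values $(3,1)$ and $(1,3)$.

## 4 Scalarization results for elements with a margin

A margin $\varepsilon$ guarantees only the properness constant $\delta=\varepsilon$, so Theorem 3.1 gives no rate in this setting. The multipliers constructed below do not depend on $A$, and their values are strictly positive functionals on all of $B$. For any $A$, positivity of $\ell(y)^\top y$ on $A\setminus\{0\}$ is therefore sufficient for optimality of $0$, and it is necessary for optimality with margin $\varepsilon$.

For two of the lower bounds we write $Y=\mathbb R^{m-2}\times\mathbb R\times\mathbb R$ and use
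$$c:=e_{m-1}+e_m,\qquad K_0:=\{v\mid c^\top v\ge\|v\|/4\}.$$
The cone $K_0$ is pointed and contains $e_{m-1}$ in its interior. We also use the following immediate observation. If $e_{m-1}\in\operatorname{int}K$ and $v+u-\beta e_{m-1}\in K$ for some $\beta>0$, then
$$a\in K^*\setminus\{0\},\ \ a^\top v\le0\quad\Longrightarrow\quad a^\top u>0. \tag{8}$$

### 4.1 Characterizing nondominated elements

We quantify pointedness by a constant $\kappa\in(0,1]$ and assume
$$\Delta(\mathcal D(y),\mathcal D(z))\le L\|y-z\|,\qquad\max_{a\in B}\mu_y(a)\ge\kappa\qquad\text{for all }y,z\in B. \tag{9}$$
The upper bound follows the smoothing proof of Jackson's theorem, cf. [16]. Since the constraints are convex, it suffices to smooth a measurable selection.

**Theorem 4.1.** *Assume (9) and let $0<\varepsilon\le1$. There is a polynomial map $\ell$ of degree at most*
$$112\,(m+2)(1+L)/(\kappa\varepsilon)$$
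*such that $\ell(y)\in\mathcal D(y)^\#$ for all $y\in B$, and $\ell(y)^\top y>0$ for all $y\in B$ with $h(y)\ge\varepsilon$.*

*Proof.* Choose Borel maps $a,b\colon B\to B$ with
$$\mu_z(a(z))\ge0,\qquad a(z)^\top z=h(z),\qquad\mu_z(b(z))\ge\kappa .$$
They exist because the admissible pairs define a set-valued map with nonempty values and compact graph. Put $g:=a+\frac\varepsilon2b$. By (2), $h$ is $(1+L)$-Lipschitz on $B$, and for $y,z\in B$
$$\mu_y(g(z))\ge\frac{\kappa\varepsilon}2-2L\|y-z\|,\qquad g(z)^\top y\ge h(y)-\frac\varepsilon2-(2+L)\|y-z\|. \tag{10}$$

Let $\rho:=\kappa\varepsilon/(4(1+L))$, and take $w$ from Lemma 2.4 with $\rho^2/4$ in place of $\varepsilon$. Define
$$\Phi(y,z):=w\Big(\frac{\rho^2-\|y-z\|^2}{4}\Big),\qquad\ell(y):=\int_B\Phi(y,z)\,g(z)\,dz .$$
The degree of $\ell$ is at most $28(m+2)/\rho$, as required. The kernel $\Phi$ is nonnegative on $B\times B$ and positive near the diagonal.

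Fix $y\in B$, use polar coordinates around $y$, and substitute $t=(\rho^2-\|y-z\|^2)/4$ on each ray. Lemma 2.4 with $\nu=m/2$ gives
$$\int_B(\rho^2-\|y-z\|^2)\,\Phi(y,z)\,dz>0 .$$
So $\|y-z\|$ has mean less than $\rho$ under the probability density proportional to $\Phi(y,\cdot)$. Averaging (10) and using the concavity of $\mu_y$ proves both assertions. $\square$

For fixed $L$ and $\kappa$ this is optimal in both $m$ and $\varepsilon$, and transitivity does not help.

**Theorem 4.2.** *Let $m\ge3$ and $0<\varepsilon\le10^{-6}$. There are an ordering map $\mathcal D$ and a finite set $A$ with the following properties.*

*(i) Condition (9) holds with $L=1$ and $\kappa=1/6$, and the relation $z-y\in\mathcal D(y)$ is a partial order on $Y$.*

*(ii) The element $0$ is nondominated in $A$ with margin $\varepsilon$, and uniformly properly nondominated in $\operatorname{conv}(A)$ with constant $\varepsilon$.*

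*(iii) Every polynomial weak multiplier on $A\setminus\{0\}$ has degree at least $(m-2)/(40000\,\varepsilon)$.*

*Proof.* Take $X$ and $\sigma$ from Lemma 2.5 with $p=m-2$ and $\gamma=10240\,\varepsilon<1/4$. For $x\in\mathbb R^{m-2}$ let $v_x:=(x,0,1)$ and $y_x:=-v_x/2$. Put $A:=\{0\}\cup\{y_x\mid x\in X\}$ and
$$\begin{aligned}
b(y)&:=8\varepsilon\sum_{x\in X}\sigma(x)\,(e_1-x_1e_m)\max\{0,\,1-4\|y-y_x\|/\gamma\},\\
\chi(y)&:=\tfrac1{10}\max\{-1,\min\{1,\,c^\top y+\tfrac12\}\},\\
a(y)&:=e_{m-1}-4\varepsilon e_m-\chi(y)\,c+b(y),\\
\mathcal D(y)&:=\{v\in K_0\mid a(y)^\top v\ge0\}.
\end{aligned}$$
The supports of the summands of $b$ have disjoint interiors and lie in the slab $|c^\top y+\frac12|<1$. Thus $\|b\|\le16\varepsilon$, and $b$ has Lipschitz constant at most $64\varepsilon/\gamma=1/160$. It follows that $a$ is $\frac14$-Lipschitz and $\|a(y)-e_{m-1}\|\le1/4$. In particular $e_{m-1}\in\operatorname{int}\mathcal D(y)$.

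(i) We have $\mu_y(c/\sqrt2)\ge1/(4\sqrt2)>1/6$. Let $v\in\mathcal D(y)\cap S$ and $\omega:=\|a(y)-a(z)\|$. Then $v+2\omega e_{m-1}\in\mathcal D(z)$, and its normalization is within distance $4\omega\le\|y-z\|$ of $v$. This proves (9).

For $v,v'\in K_0$ consider the function $s\mapsto a(y+sv)^\top v'$. Outside the slab it is locally constant. Inside the slab its difference quotients are at most
$$-\tfrac1{10}(c^\top v)(c^\top v')+\tfrac1{160}\|v\|\,\|v'\|\le0 .$$
Hence it is nonincreasing, and $\mathcal D(y+v)\subseteq\mathcal D(y)$ for $v\in K_0$. This implies transitivity. Antisymmetry holds because $K_0$ is pointed.

(ii) For $x\in X$ we have $a(y_x)^\top v_x=-4\varepsilon$. Therefore $h(y_x)\ge a(y_x)^\top y_x/\|a(y_x)\|\ge\frac45\cdot2\varepsilon\ge\varepsilon$.

A nonzero point of $\operatorname{conv}(A)$ has the form $y=\lambda y_x$ with $x\in\operatorname{conv}(X)$ and $0<\lambda\le1$. Then $\chi(y)\ge0$. If $\|y-y_z\|<\gamma/4$ for some $z\in X$, then $\|x-z\|<\gamma$ and
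$$|b(y)^\top v_x|\le8\varepsilon|x_1-z_1|\le2\varepsilon .$$
Otherwise $b(y)=0$. In both cases $a(y)^\top v_x\le-2\varepsilon$, so $h(y)\ge\frac45\lambda\varepsilon\ge\varepsilon\|y\|$.

(iii) For $x\in X$ let $g_x:=v_x+\sigma(x)e_1-4\varepsilon e_{m-1}$. Then $c^\top g_x=1-4\varepsilon$, $\|g_x\|<3$ and $a(y_x)^\top g_x=0$. So $g_x\in\mathcal D(y_x)$. By (8), every weak multiplier satisfies
$$\sigma(x)\,\ell(y_x)^\top e_1>0\qquad\text{for all }x\in X .$$
The polynomial $x\mapsto\ell(y_x)^\top e_1$ has degree at most $\deg\ell$. Lemma 2.5 gives
$$\deg\ell\ge(m-2)\Big(\frac1{30720\,\varepsilon}-1\Big)\ge\frac{m-2}{40000\,\varepsilon}.\qquad\square$$

The lower bound applies a fortiori to the polytope $\operatorname{conv}(A)$. For properly minimal elements of convex sets a constant weak multiplier always exists [5, Lemma 4.9(iv)]. That result therefore has no counterpart of bounded degree for nondominated elements, even under Lipschitz partial orders.

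### 4.2 Characterizing minimal elements

In this subsection multipliers refer to the constant ordering map with value $K=\mathcal D(0)$.

**Theorem 4.3.**

*(i) For every $K$ and $0<\varepsilon\le1$ there is a polynomial map $\ell$ of degree at most $7(m+2)/\sqrt\varepsilon$ such that $\ell(y)\in K^\#$ for all $y\in B$, and $\ell(y)^\top y>0$ for all $y\in B$ with $h_K(y)\ge\varepsilon$.*

*(ii) For $m\ge3$ and $0<\varepsilon\le10^{-6}$ there are a cone $K$ and a finite set $A$, in which $0$ is minimal with margin $\varepsilon$, such that every polynomial weak multiplier on $A\setminus\{0\}$ has degree at least $(m-2)/(100\sqrt\varepsilon)$.*

*Proof.* (i) The set $Q:=K^*\cap B$ is a convex body. With $w$ from Lemma 2.4 put
$$\ell(y):=\int_Qw(a^\top y)\,a\,da .$$
Let $y\in B$. The weight is nonnegative on $Q$ and positive near $a=0$. For $v\in K\setminus\{0\}$ we have $a^\top v>0$ almost everywhere on $Q$. Hence $\ell(y)\in K^\#$.

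If $h_K(y)\ge\varepsilon$, there is $a_0\in Q$ with $a_0^\top y=\varepsilon$. We compute $\ell(y)^\top y=\int_Qt\,w(t)\,da$, where $t=a^\top y$, in polar coordinates around $a_0$. On a ray along which $t$ does not decrease, the integrand is positive. On any other ray which meets $Q$ in a segment, the radial integral is a positive multiple of
$$\int_{t_1}^\varepsilon t\,w(t)(\varepsilon-t)^{m-1}dt$$
for some $t_1\in[-1,\varepsilon)$. This is positive by Lemma 2.4, so $\ell(y)^\top y>0$.

(ii) Let $\beta:=\sqrt{12\varepsilon}$, and take $X$ and $\sigma$ from Lemma 2.5 with $p=m-2$ and $\gamma=4\beta$. For $x\in X$ put
$$\begin{aligned}
v_x&:=(x,\|x\|^2,1),\qquad u_x:=e_1+2x_1e_{m-1},\\
a_x&:=(-2x,\,1,\,\|x\|^2-6\varepsilon)+\sigma(x)\beta\,(e_1-x_1e_m).
\end{aligned}$$
Define
$$K:=\{v\in K_0\mid a_x^\top v\ge0\text{ for all }x\in X\},\qquad A:=\{0\}\cup\{-v_x/2\mid x\in X\}.$$
For $x,z\in X$ we have $a_x^\top e_{m-1}=1$ and
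$$a_x^\top v_z=\|z-x\|^2+\sigma(x)\beta(z_1-x_1)-6\varepsilon,\qquad a_x^\top u_z=2(z_1-x_1)+\sigma(x)\beta .$$
In particular $e_{m-1}\in\operatorname{int}K$. Since $\|a_x\|\le3$, we also have $h_K(-v_x/2)\ge\varepsilon$.

Let $g_z:=v_z+\sigma(z)\beta u_z-6\varepsilon e_{m-1}$. Then $c^\top g_z>0.9$ and $\|g_z\|<2$, so $g_z\in K_0$. Moreover $a_z^\top g_z=0$. For $x\ne z$ we have $\|z-x\|\ge4\beta$ and therefore
$$a_x^\top g_z\ge\|z-x\|^2-3\beta\|z-x\|-2\beta^2>0 .$$
Thus $g_z\in K$.

Let $\ell$ be a weak multiplier of degree $d$. The function $f(x):=\ell(-v_x/2)^\top u_x$ is a polynomial in $x$ of degree at most $2d+1$. By (8), $\sigma f>0$ on $X$. Lemma 2.5 yields
$$2d+1\ge(m-2)\Big(\frac1{42\sqrt\varepsilon}-1\Big),$$
which implies the assertion for $\varepsilon\le10^{-6}$. $\square$

In (i) the polynomial $\ell(y)^\top y$ is nonpositive on $(-K)\cap B$ and positive at the points of $B$ at distance at least $\varepsilon$ from $-K$. This is the sign representation without a logarithmic factor mentioned in the introduction.

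For a fixed polyhedral cone the degree is much smaller. Part (i) of the next theorem adapts the construction of [15, 3].

**Theorem 4.4.** *Let $0<\varepsilon\le1/2$ and $F_\varepsilon:=\{y\in B\mid h_K(y)\ge\varepsilon\}$.*

*(i) If $K$ is polyhedral, there is a polynomial multiplier on $F_\varepsilon$ of degree at most $C(K)\log(1/\varepsilon)$, with values in $K^\#$ on all of $Y$.*

*(ii) If $\operatorname{int}K\ne\emptyset$, every polynomial weak multiplier on $F_\varepsilon$ has degree at least $\frac16\log(1/\varepsilon)-C'(K)$.*

*Proof.* (i) Let $K^*$ be generated by unit vectors $a_1,\dots,a_N$. By Carathéodory's theorem there is $c_0\in(0,1]$ such that every element of $K^*\cap B$ is a nonnegative combination of the $a_i$ with coefficient sum at most $1/c_0$. Hence $\max_ia_i^\top y\in[c_0\varepsilon,1]$ for $y\in F_\varepsilon$.

Choose an integer $k$ with $(8/5)^k>16N$, let $J:=\lceil\log_2(1/(c_0\varepsilon))\rceil$, and put
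$$\omega(t):=\sum_{j=0}^J\frac{2^j}{(1+(2^jt-1)^2)^k},\qquad\tilde\ell(y):=\sum_{i=1}^N\omega(a_i^\top y)\,a_i .$$
All weights are positive and $K$ is pointed, so $\tilde\ell(y)\in K^\#$. For $t<0$,
$$|t|\,\omega(t)\le2^{1-k}\sum_j\frac{2^j|t|}{1+4^jt^2}\le2^{3-k}.$$
For $t\in[c_0\varepsilon,1]$, some $2^jt$ lies in $[1/2,1]$, so $t\,\omega(t)\ge\frac12(4/5)^k>N2^{3-k}$. Thus $\tilde\ell(y)^\top y>0$ on $F_\varepsilon$. Clearing denominators gives degree at most $2kN(J+1)$.

(ii) Intersect $K$ with a two-dimensional subspace through an interior point. The edges of this section are spanned by boundary points $b_1,b_2$ of $K$ of norm $1/2$, and $b_1+b_2\in\operatorname{int}K$. Choose unit vectors $a_1,a_2\in K^*$ with $a_1^\top b_2=a_2^\top b_1=0$. Then $c_0:=\min_ia_i^\top b_i>0$. We may assume that $\varepsilon':=\varepsilon/c_0<1$.

Let $\ell$ be a weak multiplier of degree $d$. For $x\in\mathbb R^2$ put $y=x_1b_1+x_2b_2$ and $q_i(x):=x_i\,\ell(y)^\top b_i$. If $\varepsilon'\le|x_1|,|x_2|\le1$ and at least one $x_i$ is positive, then $y\in F_\varepsilon$. For such $x$ we have $q(x)\ne0$ and
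$$x_1q_1(x)\ge0,\qquad x_2q_2(x)\ge0,\qquad q_1(x)+q_2(x)\ge0. \tag{11}$$

Suppose that $\tau:=\log(1/\varepsilon')/(2d+2)\ge3$. Apply Lemma 2.3 to the maximum norms $\alpha_j$ of the coefficient vectors of $q=(q_1,q_2)$, with $j\in\{0,\dots,d+1\}^2$ and $\xi^0=(\log\varepsilon',\log\varepsilon')$. Then $e^{\xi_i}\in[\varepsilon',1]$. For $s\in\{-1,1\}^2$ put
$$\tilde q(s):=q(s_1e^{\xi_1},s_2e^{\xi_2})\big/(\alpha_ke^{k^\top\xi}).$$
Since $\sum_{j\in\mathbb Z^2\setminus\{0\}}e^{-3\|j\|^2}<1/4$, there is $z\in\mathbb R^2$ with $\|z\|_\infty=1$ and
$$\|\tilde q(s)-s_1^{k_1}s_2^{k_2}z\|_\infty<1/4\qquad\text{for all }s .$$

By symmetry we may assume $|z_1|=1$. From (11) at $s=(1,1)$ we get $z_1=1$. At $s=(-1,1)$ we have $\tilde q_1\le0$, so $k_1$ is odd and $\tilde q_1<-3/4$. Then $\tilde q_2>3/4$ at this point, which forces $z_2<-1/2$. But now $\tilde q_2(1,1)<0$, contradicting (11).

Hence $\tau<3$, that is, $d>\frac16\log(c_0/\varepsilon)-1$. $\square$

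For example, an efficient element of a set of integer points of diameter at most $M\geq 2$ under the cone $\mathbb R^m_+$ has margin $1/M$ after scaling. For fixed $m$ it is therefore certified by a multiplier of degree $O(\log M)$. We have not determined how the optimal constants in Theorems 3.1 and 4.4 depend on $m$, or in Theorem 3.1 on $\delta$.
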